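# Lower partial moments and robust portfolio choice with a credit limit: exact multi-period rules under distribution and mean return ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multi-period portfolio choice with $n$ risky assets and a riskless asset. Returns have known conditional covariance matrices, conditional means in ellipsoids that leave a positive risk premium, and an otherwise arbitrary distribution with unrestricted support. The known closed-form rules for this model need unlimited credit. We impose a credit limit at which the account is closed, and solve the resulting problem over all adaptive policies and for every finite horizon. The solution covers lower partial moments of every order $m\ge0$, and every increasing, concave and prudent utility that is finite at the limit. For these utilities and for $m\ge2$, the optimal value is attained or approached by investing proportions of the cushion above the limit that are fixed in advance. For $m<2$, such proportions are followed by a target rule from a date fixed in advance. With bounded Sharpe ratios, and with target and limit fixed in present value, the optimal risk is asymptotic to an explicit constant divided by the sum of the squared worst-case Sharpe ratios. For $m=2$, unlimited credit makes the risk exponentially small in that sum, and the gap persists as the limit tends to infinity. For frequent rebalancing we obtain an explicit distributionally robust counterpart of the classical formula for the probability of reaching a goal by a deadline.

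*MSC:* 91G10, 90C47, 93E20

*Keywords:* Portfolio choice; Lower partial moments; Distributional robustness; Adjustable robustness; Bankruptcy; Fixed-mix rules

## 1. Introduction

This paper solves the multi-period portfolio problem of an investor who minimizes a lower partial moment of terminal wealth, knows only the first two moments of returns (the first imprecisely), and has finite credit.

Lower partial moments measure the failure to meet a target [1]. When the return law is known, dynamic problems with a target or a bankruptcy level have been studied at length. Examples are the probability of reaching a goal [2,3], shortfall risk [4], and mean–variance selection with control of bankruptcy [5,6]. Without such a level, squared Sharpe ratios compound over time in the dynamic mean–variance problem [7] and in its monotone version [8].

When only moments are known, Popescu [9] reduced single-period problems to one dimension, and Chen, He and Zhang [10] obtained explicit portfolios for lower partial moments. The work closest to ours is that of Pınar and Paç [11]. They added a riskless asset and an ellipsoid of mean returns, and used adjustable robustness [12] to obtain a multi-period rule for the second lower partial moment. Their position is proportional to the distance from the target, so it grows after every loss, without bound. Since two moments allow losses of any size, no finite line of credit can support the rule. This raises two questions: what should an investor with finite credit do, and how much of the benefit of adjusting the portfolio survives?

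We answer both questions exactly. In our model the account is closed when wealth reaches a floor, and returns have unrestricted support, as in [11]. For moments of order $m\ge2$, and for every increasing, concave and prudent utility that is finite at the floor, no adaptive policy improves on investing deterministic proportions of the cushion above the floor. For $0\le m<2$, which includes the shortfall probability and the expected shortfall, it suffices to use deterministic proportions up to a deterministic date and the rule of [11], with a raised target, afterwards.

The credit limit changes the order of magnitude of the risk. Let $H_t$ be the squared worst-case Sharpe ratio of period $t$. With unlimited credit, the rule of [11] divides the squared shortfall of the riskless policy by $\prod_t(1+H_t)$. With any finite limit, however large, no policy divides it by more than $1+\sum_tH_t$. In a stationary market, with target and limit fixed in present value, every lower partial moment decays like $1/T$. This order persists if returns are known to be independent and identically distributed.

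Proportional rules are classically associated with power and logarithmic utility, whether the law is known [13,14] or ambiguous [15]. Rujeerapaiboon, Kuhn and Wiesemann [16] optimize within the class of fixed-mix rules under moment ambiguity, using a quadratic approximation of the growth rate. Here proportional rules are optimal among all policies, without approximation, for an infinite-dimensional class of utilities. Exact optimality of affine policies is also known for scalar convex problems with box uncertainty [17], for linear–quadratic problems [18], and for problems with affine value functions [19]. The absorbing floor puts our problem outside these settings.

Several of our tools are classical. We use the projection property [9,10], the supermartingale method of Dubins and Savage [20], and the extremal two-point law with an atom at zero [21,22]. Worst cases that are absorbed at zero also appear in [23], for uncontrolled products, and in [24], for inventories with martingale demand.

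Section 2 describes the model and treats a single period. Section 3 gives the multi-period rule for prudent investors, and Section 4 the rule for $m<2$. Section 5 deals with arbitrary increasing utilities and long horizons, and Section 6 with frequent rebalancing.

## 2. Portfolio choice in the presence of a credit limit: the model and a single period

Let $\xi_t\in\mathbb R^n$ be the gross risky returns in period $t=1,\dots,T$, and let $R>0$ be the gross riskless return. Fix $\Gamma_t\succ0$, $\epsilon_t\ge0$ and
$$U_t=\{\mu:\|\Gamma_t^{-1/2}(\mu-\mu^t_{\rm nom})\|_2\le\sqrt{\epsilon_t}\}.$$
The ambiguity set $\mathcal P$ consists of all laws of $(\xi_1,\dots,\xi_T)$ under which, given the past returns, $\xi_t$ has mean in $U_t$ and covariance matrix $\Gamma_t$ almost surely.

Put $\tilde\mu_t=\mu^t_{\rm nom}-R\mathbf 1$ and $S_t=(\tilde\mu_t^\top\Gamma_t^{-1}\tilde\mu_t)^{1/2}$. As in [11], we assume $S_t>\sqrt{\epsilon_t}$. Define
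$$H_t=(S_t-\sqrt{\epsilon_t})^2,\qquad \nu_t=\frac{\sqrt{H_t}}{S_t}\tilde\mu_t,\qquad \lambda_t=\Gamma_t^{-1}\nu_t .$$
Then $R\mathbf 1+\nu_t\in U_t$ and $\lambda_t^\top\Gamma_t\lambda_t=H_t$. By the Cauchy–Schwarz inequality,
$$\lambda_t^\top(\mu-R\mathbf 1)\ge H_t\quad(\mu\in U_t),\qquad z^\top\nu_t\le\sqrt{H_t\,z^\top\Gamma_tz}\quad(z\in\mathbb R^n).\tag{1}$$
We also write
$$K_t=\prod_{s=t+1}^T(1+H_s),\qquad \tau_k=\sum_{t=1}^kH_t,\qquad\tau=\tau_T,$$
so that $K_0>K_1>\dots>K_T=1$.

A policy chooses the risky positions $\pi_t\in\mathbb R^n$ as Borel functions of the past returns. Wealth evolves by $W_t=RW_{t-1}+\pi_t^\top(\xi_t-R\mathbf 1)$. The investor has a target $r$ and a credit limit $L$, with $-L<W_0R^T<r$. The account is closed at the first date with $R^{T-t}W_t\le-L$, and terminal wealth is then $-L$. The case $L=0$ is ordinary bankruptcy, and $L<0$ is a positive floor. Losses beyond the limit are written off. Charging them to the investor would only increase the risk, so our lower bounds on risk hold under that convention too.

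It is convenient to use the normalized cushion $X_t=(R^{T-t}W_t+L)/(r+L)$, set to zero from closure onwards. With $z_t=R^{T-t}\pi_t/(r+L)$,
$$X_t=\big(X_{t-1}+z_t^\top(\xi_t-R\mathbf 1)\big)_+\quad\text{if }X_{t-1}>0,\qquad X_t=0\quad\text{otherwise}.$$
The target becomes $1$, and the initial cushion is $w=(W_0R^T+L)/(r+L)\in(0,1)$.

A *utility* is a nondecreasing function $u:[0,\infty)\to[0,\infty)$ with $u(0)=0$. Let $\varphi_m(x)=(1-x)_+^m$ for $m>0$, and $\varphi_0(x)=1_{\{x\le1\}}$. Our problems are
$$\mathcal V(u)=\sup_{\text{policies}}\ \inf_{\mathbb P\in\mathcal P}\mathbb E\,u(X_T),\qquad V_m=\inf_{\text{policies}}\ \sup_{\mathbb P\in\mathcal P}\mathbb E\,\varphi_m(X_T)=1-\mathcal V(1-\varphi_m).$$
In money units, the optimal lower partial moment is $(r+L)^mV_m$. A policy *guarantees* a number if its expected utility is at least that number under every $\mathbb P\in\mathcal P$.

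We use two rules while the account is open:
$$\text{proportional rule with multiplier }f\ge0:\qquad z_t=fX_{t-1}\lambda_t,$$
$$\text{target rule with aim }c>0:\qquad z_t=\frac{(c-X_{t-1})_+}{1+H_t}\lambda_t .$$
In money units the first is $\pi_t=f(RW_{t-1}+LR^{t-T})\lambda_t$. For $c=1$, the second is the rule of [11, Theorem 4].

For the next two lemmas we fix a period and drop its index. The cushion at the start of the period is $x>0$, and $\xi$ has mean in $U$ and covariance matrix $\Gamma$. Define
$$p(f)=\frac{(1+fH)^2}{(1+fH)^2+f^2H},\qquad g(f)=\frac{(1+fH)^2+f^2H}{1+fH}.$$
In terms of $y=f/(1+fH)\in[0,1/H)$,
$$p=\frac1{1+Hy^2},\qquad g=\frac{1+Hy^2}{1-Hy}.\tag{2}$$
Thus, as $f$ increases, $p$ decreases from $1$ to $H/(1+H)$ and $g$ increases from $1$ to $\infty$.

Let $\mathcal C$ be the class of utilities for which $u(x)/x$ is convex and nonincreasing on $(0,\infty)$. It contains every concave utility that is *prudent* [25], meaning that $u'$ is convex on $(0,\infty)$. Indeed,
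$$\frac{u(x)}x=\frac{u(0+)}x+\int_0^1u'(sx)\,ds .$$
Examples are $1-e^{-\gamma x}$ and $\log(1+\gamma x)$ for $\gamma>0$, the powers $x^\gamma$ for $0<\gamma\le1$, and $1-\varphi_m$ for $m\ge2$. A jump at zero, which represents a penalty for bankruptcy, is allowed.

**Lemma 1.** *If $u\in\mathcal C$ and $f\ge0$, then*
$$\mathbb E\,u\big(x(1+f\lambda^\top(\xi-R\mathbf 1))_+\big)\ge p(f)\,u(xg(f)).$$
*As a function of $x$, the right-hand side again belongs to $\mathcal C$.*

**Proof.** Let $a=1+fH$ and $Y=a+f\lambda^\top(\xi-\mathbb E\xi)$. By (1), $Y\le1+f\lambda^\top(\xi-R\mathbf 1)$. Also $\mathbb EY_+\ge a$ and $\mathbb EY_+^2\le\mathbb EY^2=ag$. Write $\psi(x)=u(x)/x$. Jensen's inequality, under the probability with density $Y_+/\mathbb EY_+$, gives
$$\mathbb E\,u(xY_+)\ge x\,\mathbb EY_+\;\psi\!\left(x\,\frac{\mathbb EY_+^2}{\mathbb EY_+}\right)\ge xa\,\psi(xg)=p\,u(xg).$$
The last assertion is immediate from the definition of $\mathcal C$. □

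For $b,c>0$ define
$$q_{b,c}(x)=1-b(1-x/c)_+^2\quad(x>0),\qquad q_{b,c}(0)=0 .$$
If $b\le1$, this is a concave prudent utility and Lemma 1 applies to it. The next lemma covers $b\ge1$.

**Lemma 2.** *Let $X'=x+z^\top(\xi-R\mathbf 1)$, where $z$ is given by the target rule with aim $c$. Then*
$$\mathbb E(c-X')_+^2\le\frac{(c-x)_+^2}{1+H}.\tag{3}$$
*If $b\ge1$, then $\mathbb E\,q_{b,c}(X'_+)\ge q_{b/(1+H),c}(x)$.*

**Proof.** For $x\ge c$, (3) is trivial. For $x<c$, (1) gives
$$c-X'\le\frac{c-x}{1+H}\big(1-\lambda^\top(\xi-\mathbb E\xi)\big),$$
and the right-hand side has second moment $(c-x)^2/(1+H)$. If $b\ge1$, then $q_{b,c}(X'_+)\ge1-b(1-X'/c)_+^2$, because the latter expression is nonpositive when $X'\le0$. Now apply (3). □

We turn to unfavourable returns. For $x>0$ and $\sigma\ge0$, an *$(x,\sigma)$-law* is a law on $[0,\infty)$ with mean $x+\sqrt H\sigma$ and variance $\sigma^2$. If $Y$ has such a law, then for every real $b$,
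$$\mathbb E(b-Y)^2=(b-x-\sqrt H\sigma)^2+\sigma^2\ge\frac{(b-x)^2}{1+H}.\tag{4}$$
Two $(x,\sigma)$-laws will recur.

- The *ruin law* has mass $p(f)$ at $xg(f)$ and the rest at $0$, where $f=\sigma/(x\sqrt H)$.
- The *idle law* has mass $1/(1+H)$ at $x$ and the rest at $x+(1+H)\sigma/\sqrt H$.

**Lemma 3.** *Let $v_0,\dots,v_T:[0,\infty)\to[0,\infty]$ be nondecreasing and vanish at $0$. Suppose that for every period $t$ there is a family $Q_t(x,\sigma)$ of $(x,\sigma)$-laws, Borel in $(x,\sigma)$, such that*
$$\int v_t\,dQ_t(x,\sigma)\le v_{t-1}(x)\qquad(x>0,\ \sigma\ge0).\tag{5}$$
*Then for every $X_0>0$ and every policy there is $\mathbb P\in\mathcal P$ with $\mathbb E\,v_T(X_T)\le v_0(X_0)$.*

**Proof.** We specify the conditional law of $\xi_t$, using the construction behind the projection property [9,10]. Given the past, let $x=X_{t-1}$, $z=z_t$ and $\sigma^2=z^\top\Gamma_tz$, and let $\zeta\sim N(0,\Gamma_t)$.

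If $x=0$ or $\sigma=0$, put $\xi_t=R\mathbf 1+\nu_t+\zeta$. Then $X_t=x$ and $v_t(x)\le v_{t-1}(x)$.

Otherwise take $Y\sim Q_t(x,\sigma)$ independent of $\zeta$, let $\eta=(Y-\mathbb EY)/\sigma$, and put
$$\xi_t=R\mathbf 1+\nu_t+\frac{\Gamma_tz}{\sigma}\,\eta+\zeta-\frac{\Gamma_tz\,z^\top\zeta}{\sigma^2}.$$
This vector has mean $R\mathbf 1+\nu_t$ and covariance matrix $\Gamma_t$. By (1),
$$x+z^\top(\xi_t-R\mathbf 1)=x+z^\top\nu_t+\sigma\eta\le Y.$$
Hence $X_t\le Y$, and by (5) the conditional expectation of $v_t(X_t)$ is at most $v_{t-1}(X_{t-1})$. These Borel kernels define the required law. □

## 3. A multi-period portfolio rule for prudent investors

For deterministic multipliers $f=(f_1,\dots,f_k)\in[0,\infty)^k$, write
$$P_k(f)=\prod_{t=1}^kp_t(f_t),\qquad G_k(f)=\prod_{t=1}^kg_t(f_t),\qquad F_k(u)=\sup_fP_k(f)\,u(wG_k(f)),$$
with $P_0=G_0=1$.

**Theorem 1.** *Every utility satisfies $\mathcal V(u)\le F_T(u)$. If $u\in\mathcal C$, then*
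$$\mathcal V(u)=\sup_{f\in[0,\infty)^T}P_T(f)\,u(wG_T(f)),\tag{6}$$
*and the policy*
$$\pi_t=f_t\,(RW_{t-1}+LR^{t-T})\,\lambda_t,\qquad t=1,\dots,T,$$
*guarantees $P_T(f)u(wG_T(f))$. For $u=1-\varphi_m$ with $m\ge2$, the supremum is attained.*

**Proof.** Let
$$v_t(x)=\sup_{f_{t+1},\dots,f_T\ge0}\ \Big(\prod_{s>t}p_s(f_s)\Big)\,u\Big(x\prod_{s>t}g_s(f_s)\Big).$$
Then $v_T=u$, and $p_t(f)v_t(xg_t(f))\le v_{t-1}(x)$ for every $f\ge0$. Thus the ruin laws satisfy (5), and Lemma 3 gives $\mathcal V(u)\le v_0(w)=F_T(u)$.

If $u\in\mathcal C$, apply Lemma 1 conditionally in periods $T,T-1,\dots,1$. This proves the guarantee, and hence (6).

For $u=1-\varphi_m$, multipliers with $wG_T(f)>1$ can be reduced without loss. The set $\{f:wG_T(f)\le1\}$ is compact and the objective is continuous. □

The multipliers depend on the utility and on the initial wealth, but not on realized returns. Formula (6) has a simple meaning. In the worst case the investor is either ruined, or survives with probability $P_T$ and sees the cushion multiplied by $G_T$. The first-order conditions tie the multipliers to a single parameter.

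**Proposition 1.** *Suppose $F_k(u)>0$ is attained at $f\ne0$. Then there is $\theta>0$ such that*
$$\frac{f_t}{(1+f_tH_t)^2+f_t^2H_t}=\theta,\qquad t=1,\dots,k.\tag{7}$$
*If also $1-P_k(f)<\frac12\big(1-\sqrt{H_t/(1+H_t)}\big)$ for all $t\le k$, then*
$$f_t=\frac{2\theta}{1-2\theta H_t+\sqrt{1-4\theta(1+\theta)H_t}} .$$
*In that case, constant $H_t$ gives a constant multiplier.*

**Proof.** The vector $f$ minimizes $-\sum\log p_t$ at its own value of $\sum\log g_t$. Let $\theta_t$ denote the left-hand side of (7). Differentiation gives
$$\frac{-(\log p_t)'}{(\log g_t)'}=\frac{2\theta_t}{1+2\theta_t}.$$
If $f_s>0$, we can move a small amount of $\log g_s$ to any other period $t$, so optimality forces $\theta_t\ge\theta_s>0$. Hence all multipliers are positive and all $\theta_t$ are equal.

As a function of $f_t$, the left-hand side of (7) increases up to $f_t=(H_t(1+H_t))^{-1/2}$ and decreases afterwards. At that point $1-p_t=\frac12\big(1-\sqrt{H_t/(1+H_t)}\big)$. The additional hypothesis therefore selects the smaller root of (7). □

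We can now measure the effect of the credit limit on the problem of [11]. With unlimited credit, iterating (3) shows that their rule has worst-case second lower partial moment at most
$$\frac{(r-W_0R^T)^2}{\prod_{t=1}^T(1+H_t)}.\tag{8}$$

**Corollary 1.** *For every finite credit limit,*
$$(r+L)^2V_2\ge\frac{(r-W_0R^T)^2}{1+\sum_{t=1}^TH_t}.$$
*The left-hand side converges to the right-hand side as $L\to\infty$ with all other data fixed.*

**Proof.** Let $\delta=1-w$, so that $(r+L)\delta=r-W_0R^T$. Take optimal multipliers with $wG_T\le1$, and put $A=P_TG_T\ge1$. By (2),
$$1-\frac1A=1-\prod_t(1-H_ty_t)\le\sum_tH_ty_t\le\Big(\tau\sum_tH_ty_t^2\Big)^{1/2}\le\big(\tau(P_T^{-1}-1)\big)^{1/2}.$$
Theorem 1 now gives
$$V_2=(1-wA)^2+w^2A^2(P_T^{-1}-1)\ge\big(\delta-w(A-1)\big)^2+\frac{w^2(A-1)^2}{\tau}\ge\frac{\delta^2}{1+\tau}.$$
Conversely, take $y_t=y=\delta/(1+\tau)$. Then $1-P_T\le\tau y^2$ and $G_T\ge1+\tau y$, so
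$$V_2\le\delta^2\,\frac{\tau+(1+\delta\tau)^2}{(1+\tau)^2}.$$
Finally, $\delta\to0$ as $L\to\infty$. □

For $T\ge2$, the model with unlimited credit is therefore not the limit of models with large credit. A loss of order $L$ can occur with probability of order $L^{-2}$. It contributes a fixed amount to the risk, and the investor cannot trade afterwards to recover it.

As a numerical example, take $H_t=0.24$, $T=20$ and $w=1/2$. Proposition 1 applies, the optimal multiplier is about $0.113$, and $V_2\approx0.065$. In the same units, (8) is about $0.0034$.

## 4. A multi-period portfolio rule for lower partial moments of order less than two

Fix $0\le m<2$ and write $\varphi=\varphi_m$. The utility $1-\varphi$ is not in $\mathcal C$, and the ruin law is no longer the only threat. Near the target, a market can also hurt the investor by paying its whole risk premium in gains that overshoot the target.

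Let $\mathcal I=(1,2/m]$ if $m>0$, and $\mathcal I=(1,\infty)$ if $m=0$. For $c\in\mathcal I$, elementary calculus gives
$$J(c):=\max_{0\le x\le1}\frac{\varphi(x)}{(1-x/c)^2}=\frac{m^m(2-m)^{2-m}}{4}\,\frac{c^2}{(c-1)^{2-m}},$$
where $0^0=1$. The maximum is attained at
$$\omega(c)=\frac{2-mc}{2-m}.$$
The function $J$ decreases strictly from $\infty$ to $1$. For $1\le t<T$, define $c_t$ by $J(c_t)=K_t$, and put $\omega_t=\omega(c_t)>0$. Set $\omega_T=0$ and $c_T=\sup\mathcal I$.

Call a pair $(k,c)\in\{0,\dots,T-1\}\times\mathcal I$ *admissible* if
$$K_{k+1}\le J(c),\qquad\text{and}\qquad J(c)\le K_k\ \text{ when }k\ge1 .$$
The *two-phase policy* $(k,c,f)$ uses the proportional rule with multipliers $f_1,\dots,f_k$ in the first $k$ periods, and the target rule with aim $c$ in the remaining periods.

**Theorem 2.** *Let $0\le m<2$.*

1. *The optimal value over all policies is given by*
$$1-V_m=\sup_{(k,c)\text{ admissible}}\ \sup_{f\in[0,\infty)^k}P_k(f)\left[1-\frac{J(c)}{K_k}\Big(1-\frac{wG_k(f)}c\Big)_+^2\right].\tag{9}$$
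*Each two-phase policy with admissible $(k,c)$ guarantees the corresponding term of (9) for the utility $1-\varphi$.*
2. *The supremum is attained if $m>0$. For $m=0$, it is attained if $V_0<1/(1+\max_tH_t)$.*
3. *If $m>0$ and $w\ge\omega_1$, then $V_m=(1-w)^m/K_0$, and it is optimal to use the target rule with aim $c=w+2(1-w)/m$ throughout.*

**Proof.** *Step 1: the guarantee.* By the definition of $J$, we have $1-\varphi\ge q_{J(c),c}$. For $t>k$ we have $J(c)/K_t\ge1$. Applying Lemma 2 in periods $T,\dots,k+1$ gives
$$\mathbb E[1-\varphi(X_T)]\ge\mathbb E\,q_{J(c)/K_k,c}(X_k).$$
If $k\ge1$, then $q_{J(c)/K_k,c}\in\mathcal C$, and Lemma 1 in periods $k,\dots,1$ gives the guarantee. The same argument works from any starting date and any positive cushion.

*Step 2: candidate value functions.* Let $k(c)$ be the smallest $k\ge0$ with $K_{k+1}\le J(c)$. The pair $(k(c),c)$ is admissible. Define
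$$v_t^c=q_{J(c)/K_t,c}\quad(t\ge k(c)),\qquad v_{t-1}^c(x)=\sup_{f\ge0}p_t(f)\,v_t^c(xg_t(f))\quad(1\le t\le k(c)),$$
and let $v_t=\sup_{c\in\mathcal I}v_t^c$. Then $v_0(w)$ is at most the right-hand side of (9). By Step 1, part 1 follows once we show that $v_T=1-\varphi$ and that Lemma 3 applies.

For $1\le t\le T$ and $x>0$ with $x\ge\omega_t$, we have
$$\varphi(x)=\inf\{J(c)(1-x/c)_+^2:\ c\in\mathcal I,\ c\le c_t\}.\tag{10}$$
To see this for $m>0$, choose $c$ with $\omega(c)=x$ if $x<1$, and let $c\downarrow1$ if $x\ge1$. For $m=0$, take any $c$ if $x=1$ and let $c\downarrow1$ if $x>1$. The remaining case $m=0$, $x<1$ occurs only for $t=T$, and then we let $c\to\infty$.

Taking $t=T$ in (10) gives $v_T=1-\varphi$. Since $v_t^c\le v_{t-1}^c\le1$, all $v_t$ take values in $[0,1]$. They vanish at zero and are nondecreasing.

Next, the functions $(1-\varphi(x)/K_t)1_{\{x>0\}}$ satisfy (5) with the idle laws. Apply Lemma 3 to them from date $t$ onwards, and compare with the guarantees of Step 1. This yields
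$$v_t(x)\le1-\frac{\varphi(x)}{K_t}\qquad(x>0,\ 0\le t\le T).\tag{11}$$
If $c\le c_t$, then $k(c)\le t-1$. Hence (10) and (11) give
$$v_{t-1}(x)=1-\frac{\varphi(x)}{K_{t-1}}\qquad(x>0,\ x\ge\omega_t).\tag{12}$$
By (11) and (12), the idle law satisfies (5) for the functions $v_t$ whenever $x\ge\omega_t$. In particular, period $T$ is settled.

*Step 3: worst-case laws below the threshold.* Fix $1\le t<T$, $0<x<\omega_t$ and $\sigma\ge0$. Write $H=H_t$, $\bar c=c_t$, $\omega=\omega_t$ and $q=q_{1,\bar c}$. Since $k(\bar c)=t-1$,
$$B:=1-\frac{(1-x/\bar c)^2}{1+H}=v^{\bar c}_{t-1}(x)\le v_{t-1}(x).$$
We have $\varphi(\omega)=K_t(1-\omega/\bar c)^2$. Together with (11), this gives
$$v_t(y)\le1-(1-y/\bar c)^2\qquad\text{for }y\in\{0,\omega,\bar c\}.\tag{13}$$
We also have
$$\sqrt{J(c)/K_t}\,(1-y/c)\ge1-y/\bar c>0\qquad(c\le\bar c,\ 0\le y\le\omega).\tag{14}$$
Indeed, both sides are affine in $y$. The inequality holds at $0$ because $J(c)\ge K_t$, and at $\omega$ because $J(c)(1-\omega/c)^2\ge\varphi(\omega)$.

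Let $M=x+\sqrt H\sigma$. The ruin law has its positive atom at $y=M+\sigma^2/M$. Denote the mass of this atom by $p$. We distinguish four cases. In each, $Y$ has the law chosen in that case.

*Case 1: $y\le\omega$.* Choose the ruin law. If $c>\bar c$, then $k(c)\ge t$, and $p\,v_t^c(y)\le v_{t-1}^c(x)$ by definition. If $c\le\bar c$, then (14) and (4) give
$$p\,v_t^c(y)\le p\,q(y)=1-\mathbb E(1-Y/\bar c)^2\le B.$$
Taking the supremum over $c$ gives (5).

*Case 2: $y\ge\bar c$.* Choose the ruin law again. By (4),
$$\mathbb E\,v_t(Y)\le p=1-\mathbb E(1-Y/y)^2\le1-\frac{(1-x/y)^2}{1+H}\le B .$$

*Case 3: $\omega<y<\bar c$ and $\sigma^2\ge(M-\omega)(\bar c-M)$.* Put on $0,\omega,\bar c$ the respective masses
$$\frac{\sigma^2-(M-\omega)(\bar c-M)}{\omega\bar c},\qquad\frac{M(\bar c-y)}{\omega(\bar c-\omega)},\qquad\frac{M(y-\omega)}{\bar c(\bar c-\omega)} .$$
They are nonnegative. They are the expectations of the three Lagrange interpolation polynomials under any law with mean $M$ and variance $\sigma^2$, so they define an $(x,\sigma)$-law. By (13) and (4),
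$$\mathbb E\,v_t(Y)\le1-\mathbb E(1-Y/\bar c)^2\le B.$$

*Case 4: $\omega<y<\bar c$ and $\sigma^2<(M-\omega)(\bar c-M)$.* Then $\omega<M<\bar c$, and $b:=M+\sigma^2/(M-\omega)<\bar c$. The law on $\{\omega,b\}$ with mean $M$ has variance $\sigma^2$. Let $\rho$ be its mass at $\omega$. Since $\rho(b-\omega)^2=\mathbb E(b-Y)^2$ and $x<\omega<b<\bar c$, inequality (4) gives
$$\rho\ge\frac1{1+H}\Big(\frac{b-x}{b-\omega}\Big)^2\ge\frac1{1+H}\Big(\frac{\bar c-x}{\bar c-\omega}\Big)^2.$$
Using (13) at $\omega$ and $v_t(b)\le1$, we obtain $\mathbb E\,v_t(Y)\le1-\rho(1-\omega/\bar c)^2\le B$.

The chosen laws are Borel in $(x,\sigma)$ and satisfy (5). This proves part 1.

*Step 4: attainment.* In (9) we may assume $wG_k(f)\le c$, since otherwise the multipliers can be reduced without loss. A maximizing sequence therefore has a convergent subsequence with admissible limit, unless $c\downarrow1$ or $c\to\infty$ along a subsequence.

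If $c\downarrow1$, then eventually $k=0$, and the objective tends to $-\infty$ because $w<1$.

If $c\to\infty$, then $m=0$ and eventually $k=T-1$. Along a further subsequence, either $G_k$ is bounded and the bracket in (9) tends to $H_T/(1+H_T)$, or some $f_t\to\infty$ and $p_t\to H_t/(1+H_t)$. In both cases $V_0\ge1/(1+\max_tH_t)$. This proves part 2.

Part 3 follows from (12) with $t=1$, since the stated aim solves $\omega(c)=w$. □

Lemmas 1 and 2, together with (5), also show that the functions $v_t$ satisfy the one-period max–min recursion. The same holds in Theorem 1 for $u\in\mathcal C$. Hence (6) and (9) are also the values of the nested adjustable robust formulation used in [11].

Part 3 contrasts with Corollary 1. For $0<m<2$, a sufficiently large finite limit gives the risk $(r-W_0R^T)^m/K_0$. This is also the value without a floor: the bound $\varphi(x)\le J(c)(1-x/c)_+^2$ holds on the whole line, so (3) gives the guarantee and the idle laws give the matching lower bound. In particular, this covers the expected shortfall under mean return ambiguity, which was left open in [11].

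The credit required in part 3 is very large, however. For $m=1$, the condition $w\ge\omega_1$ reads $(2-w)^2\ge4(1-w)K_1$. It implies $r+L\ge K_1(r-W_0R^T)$, and $K_1$ grows exponentially with the horizon in a stationary market.

## 5. Arbitrary utilities and long horizons

The value for any utility, concave or not, lies between two instances of formula (6).

**Theorem 3.** *For every utility $u$ and $1\le k<T$,*
$$(1-K_k^{-1})F_k(u)\le\mathcal V(u)\le F_T(u).$$

**Proof.** The upper bound is in Theorem 1. For the lower bound, fix $f_1,\dots,f_k$ and put $b=wG_k(f)$ and $c=b/(1-K_k^{-1/2})$. The function $q_{K_k,c}$ is at most $1$ everywhere and at most $0$ on $[0,b]$. Hence $u\ge u(b)q_{K_k,c}$.

Use the multipliers $f$ for $k$ periods and the target rule with aim $c$ afterwards. By Lemmas 2 and 1, this policy guarantees
$$u(b)P_k(f)q_{1,c}(b)=u(b)P_k(f)(1-K_k^{-1}).\qquad\square$$

To use these bounds we need the trade-off between survival and growth. Put
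$$\Lambda_k(D)=\sup\{\log G_k(f):P_k(f)\ge e^{-D}\}.$$

**Lemma 4.** *Let $k\ge1$, $H_t\le h$ for all $t$, $D\ge0$ and $\eta:=h(e^D-1)<1$. Then*
$$D+\sqrt{D\tau_k}\le\Lambda_k(D)\le D+\sqrt{D\tau_k}+\Delta(h,D),\qquad\Delta(h,D)=D\sqrt{he^D}+\frac{\eta}{1-\sqrt\eta}.$$
*Moreover, some $f$ has $P_k(f)=e^{-D}$ and $\log G_k(f)\ge D+\sqrt{D\tau_k}$.*

**Proof.** Let $d_t=-\log p_t$ and $s_t=H_ty_t=\sqrt{H_t(e^{d_t}-1)}$. Every nonnegative sequence with $\sum d_t\le D$ comes from some multipliers, because it gives $s_t\le\sqrt\eta<1$. By (2),
$$\log G_k=\sum d_t-\sum\log(1-s_t).$$
For the lower bound, choose $d_t=DH_t/\tau_k$ and use $-\log(1-s_t)\ge\sqrt{H_td_t}$.

For the upper bound, note that $\sqrt{e^d-1}\le\sqrt d+de^{D/2}$ for $0\le d\le D$. By the Cauchy–Schwarz inequality, $\sum s_t\le\sqrt{D\tau_k}+D\sqrt{he^D}$. Also $\sum s_t^2\le\eta$. Now use $-\log(1-s)\le s+s^2/(1-s)$. □

In the next theorem $w$ is fixed. This is the case when the initial wealth and the present values of the target and the limit are fixed.

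**Theorem 4.** *Consider a sequence of markets with $H_t\le h$ for a fixed $h$, with $w$ fixed and $\tau\to\infty$.*

1. *For every $m\ge0$,*
$$V_m\sim\frac{(\log w)^2}{\tau}.$$
2. *Fix a confidence level $\alpha\in(h/(1+h),1)$. Let $\gamma_\alpha$ be the supremum of the numbers $\gamma$ for which $\mathcal V(1_{\{x\ge we^\gamma\}})\ge\alpha$. Then*
$$\gamma_\alpha=\sqrt{\tau\log(1/\alpha)}+O(1).$$

**Proof.** Let $k$ be the largest index with $\tau-\tau_k\ge2(1+h)\log\tau$. For large $\tau$ we have $1\le k<T$ and $\tau_k=\tau-O(\log\tau)$. Since $\log(1+H_t)\ge H_t/(1+h)$, we also have $K_k\ge\tau^2$.

For part 1, let $\ell=\log(1/w)$ and $D=\ell^2/\tau_k$. Lemma 4 provides multipliers with $P_k=e^{-D}$ and $wG_k>1$. By Theorem 3,
$$V_m\le\ell^2/\tau_k+\tau^{-2}.$$
Conversely, Theorem 1 provides multipliers with
$$P_T\,(1-\varphi_m(wG_T))\ge1-V_m-\tau^{-2}.$$
The right-hand side tends to $1$. Hence $\liminf\log G_T\ge\ell$, and
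$$D':=-\log P_T\le(1+o(1))(V_m+\tau^{-2})\to0.$$
By Lemma 4, $\log G_T\le\sqrt{D'\tau}+o(1)$. Therefore $\liminf\tau V_m\ge\ell^2$.

For part 2, let $D_\alpha=\log(1/\alpha)$, so that $h(e^{D_\alpha}-1)<1$. Theorem 1 gives $\gamma_\alpha\le\Lambda_T(D)$ for every $D>D_\alpha$. Applying Lemma 4 and letting $D\downarrow D_\alpha$ gives $\gamma_\alpha\le\sqrt{D_\alpha\tau}+O(1)$. In the other direction, take $D=D_\alpha+\log(1-\tau^{-2})$. Theorem 3 and Lemma 4 give $\gamma_\alpha\ge\sqrt{D\tau_k}=\sqrt{D_\alpha\tau}-o(1)$. □

Thus two moments cannot secure exponential growth beyond the riskless rate at these confidence levels. In a stationary market, the best guaranteed excess log-return on the cushion is of order $\sqrt T$.

The laws built in Lemma 3 react to the investor's positions. The next result shows that the order $1/T$ does not depend on this.

**Proposition 2.** *Suppose the market data do not depend on $t$, and put $\beta=\min\{1/2,(1-\sqrt w)/(2\sqrt H)\}$. For every policy and every $m\ge0$, the supremum of $\mathbb E\,\varphi_m(X_T)$ over i.i.d. returns with mean $R\mathbf 1+\nu$ and covariance matrix $\Gamma$ is at least*
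$$\min\Big\{\varphi_m(\sqrt w),\ \frac{\beta^2}{9T}\Big\}.$$

**Proof.** For $0<\rho<1$, let $\xi_t=R\mathbf 1+\nu$ with probability $1-\rho$. With probability $\rho$, add a shock with law $N(0,\Gamma/\rho)$. Along the history without shocks, the policy produces cushions $x_t$ and standard deviations $\sigma_t=(z_t^\top\Gamma z_t)^{1/2}$ that do not depend on $\rho$. If $x_T\le\sqrt w$, letting $\rho\to0$ proves the claim.

Otherwise all $x_t$ are positive. Put $s_t=\sigma_t/(x_{t-1}+\sqrt H\sigma_t)$. By (1), $x_t\le x_{t-1}/(1-\sqrt Hs_t)$, so
$$\sqrt w\ge\frac w{x_T}\ge\prod_t(1-\sqrt Hs_t)\ge1-\sqrt H\sum_ts_t .$$
Thus $\sum s_t\ge2\beta$. Since $\sum_{j\le T}(jT)^{-1/2}<2$, there is $j$ such that at least $j$ of the $s_t$ are at least $\beta/\sqrt{jT}$.

Choose $\rho=\beta^2/(jT)$. If the first shock occurs at one of these $j$ dates, it closes the account with probability at least $\Phi(-\sqrt\rho/s_t)\ge\Phi(-1)$, where $\Phi$ is the standard normal distribution function. The probability of ruin is therefore at least
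$$j\rho(1-\rho)^T\Phi(-1)\ge\frac34\Phi(-1)\frac{\beta^2}T\ge\frac{\beta^2}{9T}.\qquad\square$$

## 6. Explicit values under frequent rebalancing

We now keep $\tau$ fixed and let the periods become short. For $\ell,N\ge0$, let
$$I(\ell,N)=\tfrac14\big(\sqrt{N+4\ell}-\sqrt N\big)^2,$$
which is the solution $D$ of $D+\sqrt{DN}=\ell$. For $0\le m<2$ and $s>0$, let $\hat c(s)=J^{-1}(e^s)$ and $\hat\omega(s)=\omega(\hat c(s))$.

**Theorem 5.** *Consider a sequence of markets with $w$ and $\tau$ fixed and $h=\max_tH_t\to0$.*

1. *For bounded $u\in\mathcal C$, and in particular for $u=1-\varphi_m$ with $m\ge2$,*
$$\mathcal V(u)\to\max_{f\ge0}\ e^{-f^2\tau}u\big(we^{(f+f^2)\tau}\big).$$
2. *Let $0\le m<2$. If $w\ge\hat\omega(\tau)$, then $V_m\to e^{-\tau}\varphi_m(w)$. Otherwise*
$$1-V_m\to\max_{\substack{0<s\le\tau\\ \hat\omega(s)\ge w}}\big(1-e^{-s}\varphi_m(\hat\omega(s))\big)\exp\Big\{-I\Big(\log\frac{\hat\omega(s)}w,\ \tau-s\Big)\Big\}.$$

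**Proof.** In (6) and (9), terms with $D=-\log P_k$ large are uniformly small. We may therefore keep $D$ bounded, and then $\Delta(h,D)\to0$ uniformly. Functions in $\mathcal C$ are continuous on $(0,\infty)$, so Lemma 4 with $D=f^2\tau$ proves part 1.

In part 2, $\omega_1\le\hat\omega(\tau)$ and $\omega_1\to\hat\omega(\tau)$. The case $w\ge\hat\omega(\tau)$, which requires $m>0$, thus follows from Theorem 2(3). Assume $w<\hat\omega(\tau)$. Put $d(s)=1/\hat c(s)$, extended continuously by $d(0)=m/2$, and define
$$\Psi(s,D)=e^{-D}\Big[1-\big(1-d(s)\,we^{D+\sqrt{D(\tau-s)}}\big)_+^2\Big],\qquad0\le s\le\tau,\quad D\ge0.$$
This function is continuous and at most $e^{-D}$, so it attains its maximum, which is positive.

For an admissible pair with $k\ge1$, let $s=\log J(c)$. Then $J(c)/K_k\to1$ and $\tau_k-(\tau-s)\to0$, uniformly. These values of $s$ cover $(0,\log K_1]$, and $\log K_1\to\tau$. For $k=0$ and small $h$, (14) shows that $c_1$ is the best aim, and its term in (9) tends to $\Psi(\tau,0)$. By Lemma 4, $1-V_m\to\max\Psi$.

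It remains to locate the maximum. Write
$$N=\tau-s,\qquad D=f^2N,\qquad x=we^{(f+f^2)N},\qquad A=d\,we^{fN}.$$
Where $xd\ge1$, we have $\Psi=e^{-f^2N}$. Where $xd\le1$, we have $\Psi=A(2-xd)$, and in the variables $(s,f)$,
$$\partial_f\Psi=2NA\big(1-(1+f)xd\big),\qquad\partial_s\Psi=A\big[(\kappa-2f)(1-xd)+f^2xd\big].$$
Here $\kappa=2d'/d=\hat c/\hat\omega-1$, as one checks by differentiating $\log J(\hat c(s))=s$. At any point with $(1+f)xd=1$, the second derivative formula becomes
$$\partial_s\Psi=\frac{Af\,\hat c}{1+f}\Big(\frac1{\hat\omega}-\frac1x\Big).\tag{15}$$

The maximum is not at $s=\tau$. Indeed, $\Psi(\tau,D)\le\Psi(\tau,0)$ because $q_{1,\hat c}(x)/x$ is nonincreasing. At $s=\tau$ we have $x=w$, and with $f=\hat c/w-1$, formula (15) is negative. Decreasing $s$ therefore gives a value above $\Psi(\tau,0)$.

At a maximizer we thus have $N>0$. Also $d>0$, since the maximum is positive. The formula for $\partial_f\Psi$ then forces $f>0$ and $(1+f)xd=1$.

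The maximum is not at $s=0$ either. For $m=0$ this would give $d=0$. For $m>0$, we have $\kappa\to\infty$ as $s\downarrow0$, so $\partial_s\Psi\to+\infty$.

Hence $0<s<\tau$, and (15) gives $x=\hat\omega(s)$. At every point with $x=\hat\omega(s)$, we have $D=I(\log(\hat\omega/w),\tau-s)$ and $\Psi=e^{-D}(1-e^{-s}\varphi_m(\hat\omega))$. This proves part 2. □

For $m=0$ we have $\hat\omega\equiv1$. In the limit, the best probability of exceeding the target without being ruined that two moments can guarantee is
$$\max_{0\le s\le\tau}\ (1-e^{-s})\exp\left\{-\frac14\Big(\sqrt{\tau-s+4\log(1/w)}-\sqrt{\tau-s}\Big)^2\right\}.\tag{16}$$
The investor divides the total squared Sharpe ratio into two parts. The part $\tau-s$ is used to grow the cushion to the target, and the exponential factor is the probability of surviving this phase. The part $s$ is reserved for the target rule, which then succeeds with probability $1-e^{-s}$.

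In a Brownian market with the same $\tau$, the optimal probability is $\Phi(\Phi^{-1}(w)+\sqrt\tau)$ [2,3]. For $w=1/2$ and $\tau=4.8$ this is about $0.986$, whereas (16) is about $0.81$.

## 7. Conclusion

We solved the multi-period portfolio problem under distribution and mean return ambiguity with a credit limit, for all lower partial moments and all concave prudent utilities that are finite at the limit. Deterministic proportions suffice for prudent investors. For orders below two, they are followed by a target rule from a deterministic date. The exponential reduction of risk available with unlimited credit is replaced, under the assumptions of Theorem 4, by decay of order $1/\tau$.

Two questions remain open. For other increasing utilities we have the bounds of Theorem 3 but no exact finite-horizon rule. Our worst-case laws also use the unrestricted support of returns. If returns are known to be bounded below, small long positions cannot cause ruin and our lower bounds on risk do not apply, so that case needs a different analysis.
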